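# Tight Bounds for Active Learning with Label and Seed Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact recovery of the labels of $n$ points in $\mathbb R^m$ whose $k$ classes have strong convex hull margin $\gamma$. For $k=2$, Bressan, Cesa-Bianchi, Lattanzi, Paudice and Thiessen (2022) gave a polynomial-time algorithm making $O(m^2\log n)$ label queries and $O(m\log\frac m\gamma)$ seed queries. For larger $k$ both of their bounds grow by a factor $k!\,k^2$. We reduce the binary bounds to $O(m\log(2+\frac nm))$ label queries and $O(m\log\frac1\gamma)$ seed queries, still in polynomial time, and prove that this pair is optimal. We also determine how many seed queries additional label queries can save. For $k$ classes we remove the factorial: $O(km\log(2+\frac n{km}))$ label queries and $O(k^2m\log^2k\,\log\frac m\gamma)$ seed queries suffice. The first bound is optimal, and for small $\gamma$ the second is optimal up to the factor $\log^2k$.

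## 1 Introduction

This paper concerns the number of queries needed to learn an unknown classifier $h:X\to[k]$ on a given set $X$ of $n$ points in $\mathbb R^m$. Write $C_i=h^{-1}(i)$. A query LABEL$(x)$ reveals $h(x)$. A query SEED$(U,i)$, for $U\subseteq X$, reveals a point of $U\cap C_i$ chosen by the oracle, or NIL if there is none. A SEED query may force an annotator to inspect a large set, so one wants the number of these queries not to grow with $n$.

Bressan et al. (2022) showed that this is possible when the classes have *strong convex hull margin* $\gamma$. This means that each class, in some unknown seminorm of its own, is separated from every other class by more than $\gamma$ times its diameter. Under this assumption LABEL queries alone need a budget exponential in $m$. With both query types, they learn two classes in polynomial time from $O(m^2\log n)$ LABEL and $O(m\log\frac m\gamma)$ SEED queries, and $k$ classes from $k!\,k^2$ times as many. Their lower bound is linear in $k$, does not involve $n$, and does not distinguish the two query types. We address the question that this raises:

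> How many queries *of each type* are necessary and sufficient to learn $k$ classes with strong convex hull margin $\gamma$ in polynomial time?

We assume $\gamma\le\frac12$, since a margin implies all smaller margins. Our algorithms always return $h$ and do not know $\gamma$. For two classes we improve both bounds.

**Theorem 1.** *A binary classifier with strong convex hull margin $\gamma$ can be learned in time $\operatorname{poly}(n+m)$ with, in expectation, $O(m\log(2+\frac nm))$ LABEL queries and $O(m\log\frac1\gamma)$ SEED queries.*

Like that of Bressan et al., the algorithm first assigns each point to a region built around a sample of one class, and then learns a separator inside each region. Our regions need samples of size $O(m)$ instead of $O(m^2)$. Our second phase uses LABEL queries to pay for the imprecision of the regions, which removes the $m\log m$ term from the SEED bound. It also gives a trade-off.

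**Theorem 2.** *For every $\lambda\ge2$, a binary classifier with strong convex hull margin $\gamma$ can be learned in time $\operatorname{poly}(n+m)$ with, in expectation, $O\big(m\log(2+\frac nm)+\lambda m\log\frac1\gamma\big)$ LABEL queries and $O\big(m+\frac{m\log(1/\gamma)}{\log\lambda}\big)$ SEED queries.*

For $k>2$, the points rejected from the region of one class must be assigned again. Doing this recursively is what costs $k!$. We instead run a single elimination tournament among the classes, shared by all points.

**Theorem 3.** *A $k$-class classifier with strong convex hull margin $\gamma$ can be learned in time $\operatorname{poly}(n+m)$ with, in expectation, $O\big(km\log(2+\frac n{km})\big)$ LABEL queries and $O\big(k^2m\log^2k\,\log\frac m\gamma\big)$ SEED queries.*

Finally, we prove lower bounds that treat the two query types separately.

**Theorem 4.** *There are absolute constants $c,c'>0$ for which the following holds. Let $m\ge10$ and $k\ge2$. Suppose that, on every $k$-class instance in $\mathbb R^m$ with at most $n$ points and strong convex hull margin $\gamma$, a randomized algorithm returns $h$ with probability at least $\frac12$, making in expectation at most $N_L$ LABEL and $N_S$ SEED queries.*

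*(a) If $n\ge km$, then $N_L+N_S\log m\ge c\,km\log(2+\frac n{km})$.*

*(b) If $\lambda\ge2$, $\gamma\le(\lambda k)^{-c'}$, $n\ge km/\sqrt\gamma$ and $N_L\le\lambda k^2m\log\frac1\gamma$, then*
$$N_S\ge c\,\frac{k^2m\log(1/\gamma)}{\log\lambda}.$$

By (a), as $n\to\infty$ the LABEL bounds of Theorems 1 and 3 are optimal among algorithms whose SEED bound is independent of $n$. Part (b), at $n=\lceil km/\sqrt\gamma\,\rceil$, gives three further conclusions.

- Any algorithm with the LABEL bound of Theorem 1 needs $\Omega(m\log\frac1\gamma)$ SEED queries, for all $\gamma$ below a constant.
- The trade-off of Theorem 2 is tight for $\lambda$ up to a fixed power of $1/\gamma$.
- Given its LABEL bound, the SEED bound of Theorem 3 is optimal up to $O(\log^2k)$ when $\gamma\le1/\operatorname{poly}(km)$. We do not know whether this factor is needed.

### 1.1 Preliminaries and notation

We assume $2\le k\le n$, allow empty classes, and write $\log=\log_2$. As in Bressan et al. (2022), time is measured in the real number model. The oracle's choices may depend on $h$ and on the past interaction.

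**Definition 5** (Bressan et al., 2022). The classifier $h$ has strong convex hull margin $\gamma$ if for each $i$ there is a seminorm in which $\operatorname{dist}(\operatorname{conv}C_i,\operatorname{conv}C_j)>\gamma\operatorname{diam}(C_i)$ for all $j\ne i$. The condition is void for a pair containing an empty class.

We work with a dual form of the definition, proved in Appendix A.

**Lemma 6.** *The classifier $h$ has strong convex hull margin $\gamma$ if and only if for all $i\neq j$ there is an affine function $g_{ij}$ with $-1\le g_{ij}\le0$ on $C_i$ and $g_{ij}>\gamma$ on $C_j$.*

For the upper bounds we put $d=m+1$ and identify $x$ with $(x,1)\in\mathbb R^d$. Then $f_{ij}=\frac\gamma4-\frac12g_{ij}$ is linear, and
$$\tfrac\gamma4\le f_{ij}\le1\ \text{ on }C_i,\qquad f_{ij}\le-\tfrac\gamma4\ \text{ on }C_j.\tag{1}$$
Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Lambda=\lceil\log(2+\frac n{km})\rceil$. We use three known results.

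**Spanners** (Awerbuch and Kleinberg, 2008). Given a finite $S\subset\mathbb R^d$, one can find deterministically, in time $\operatorname{poly}(|S|+d)$, a basis of $\operatorname{span}S$ contained in $S$ in which every point of $S$ has coefficients in $[-2,2]$. We fix such a procedure and call its output the *spanner* of $S$.

**Slabs** (Šidák, 1967). The standard Gaussian measure of an intersection of finitely many origin-symmetric slabs is at least the product of their measures.

**Sampling** (ellipsoidal rounding, Grötschel et al., 1988, §4.6, followed by hit-and-run, Lovász and Vempala, 2006). Let $V$ be the intersection of $\mathbb B$ with at most $n$ given halfspaces. Given $H_0$ and $\varepsilon$, one can draw a point in time $\operatorname{poly}(n+d+H_0+1/\varepsilon)$ whose law is within total variation distance $\varepsilon$ of uniform on $V$ whenever $\operatorname{vol}V\ge2^{-H_0}\operatorname{vol}\mathbb B$.

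## 2 Related work

The closest work is Bressan et al. (2022), from which we take the model, the margin and the two-phase plan. To our knowledge its upper bounds were the best available. Its arXiv version states a lower bound of $\Omega(km\log\frac1\gamma)$ on the total number of queries when $\gamma\le m^{-3/2}/16$; the derivation in its appendix ends with a further $\log m$ in the denominator. Those instances are unions of thresholds, which binary search solves without any SEED query. Learning with LABEL alone under related margins is studied by Bressan et al. (2021, 2024).

SEED queries are the class conditional queries of Balcan and Hanneke (2012), and are closely related to the partial equivalence queries of Maass and Turán (1992). Without a margin, Kontonis et al. (2024) learn halfspaces in polynomial time from $\tilde O(m^3\log n)$ region queries, with quadratic dependence on $m$ if counterexamples are returned. Their number of set queries grows with $n$. Hopkins et al. (2020) need only $\tilde O(m\log n)$ labels, but query points outside $X$.

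Several of our tools adapt known ideas. The first phase combines the reweighting of Clarkson (1995) with a leave-one-out count in the style of Gärtner and Welzl (2001). Cohen et al. (2015) use such a count for leverage scores. The second phase follows the variant of Halving by which Bshouty et al. (1993) trade membership queries for equivalence queries, with version spaces measured by volume as in Gonen et al. (2013). Lemma 11 rests on the known volume bound for intersections of few slabs (Gluskin, 1989; Ball and Pajor, 1990). The packing step in Lemma 12 resembles the analysis of greedy online Steiner trees (Imase and Waxman, 1991).

For the lower bounds, unions of independent thresholds appear in Bressan et al. (2022) and Black et al. (2026). Simulating a SEED query by a geometric number of weaker queries is an idea of Balcan and Hanneke (2012). They rely on label noise, whereas we obtain the required uncertainty from noiseless halfplanes.

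## 3 Upper Bounds

We describe the two phases separately and then combine them to prove Theorems 1–3.

### 3.1 The First Phase: Covering the Points

This phase needs a way to enlarge a sample so that few of its points are indispensable.

**Definition 7.** A *hull rule* assigns to each finite $S\subset\mathbb R^d$ a set $R(S)\supseteq S$, with membership decidable in polynomial time, such that at most $2d$ points $x\in S$ satisfy $x\notin R(S\setminus\{x\})$.

With $b_1,\dots,b_r$ the spanner of $S$, define
$$\operatorname{Ell}(S)=\Big\{\sum_{s\in S}c_ss:\|c\|_2\le1\Big\},\qquad\operatorname{Box}(S)=\Big\{\sum_{l\le r}c_lb_l:\|c\|_\infty\le2d\Big\}.$$

**Lemma 8.** *Both $\operatorname{Ell}$ and $\operatorname{Box}$ are hull rules. If $f$ is linear and $|f|\le1$ on $S$, then $|f|\le2d^2$ on $\operatorname{Box}(S)$.*

The proof is in Appendix A. Our algorithms store three items for each $x\in X$:

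- a list $K(x)\subseteq[k]$ that always contains $h(x)$, initially $[k]$;
- an *owner* in $K(x)$, or no owner, in which case $x$ is *free*; initially all points are free;
- a sampling rate $q(x)$, initially $2^{-\Lambda}$.

The owner of $x$ need not be $h(x)$. Only the following routine assigns owners or changes rates. Between its calls, an algorithm may delete wrong labels from lists and make points free.

> **Algorithm 1: Cover$(R)$**
>
> 1. Put each free point $x$ into a set $Q$ independently with probability $q(x)$. LABEL all of $Q$.
> 2. For each free $x$: if $x\in R(Q\cap C_i)$ for some $i\in K(x)$, make the least such $i$ its owner.
> 3. For each $x\in X$: double $q(x)$ if $x$ is free, and halve it otherwise.

We say that a call *misses* $x$ if $x$ is free when the call ends.

**Lemma 9.** *Let $R$ be a hull rule. In any sequence of calls to* Cover$(R)$, *each call has $\mathbb E|Q|\le8kd$. For each $x$, the number of calls that miss $x$ exceeds the number that do not by at most $\Lambda$.*

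*Proof.* Rates are powers of two. A free point of rate $1$ is sampled, so it lies in $R(Q\cap C_{h(x)})$ and gets an owner. Hence rates never exceed $1$, which gives the second claim.

For the first claim, condition on the state before a call. Fix $i$ and let $S=Q\cap C_i$. If a free point $x\in C_i$ is missed, then $x\notin R(S)$. Thus $x\notin S$, and so $x\notin R(S\setminus\{x\})$. This last event is independent of whether $x\in S$. Therefore
$$q(x)\Pr(x\text{ is missed})\le\Pr\big(x\in S,\ x\notin R(S\setminus\{x\})\big).$$
By Definition 7, the right-hand sides sum to at most $2d$ over the free points of $C_i$. So the missed points have expected total rate at most $2kd$ before step 3.

Let $W$ and $W'$ be the values of $\sum_xq(x)$ before and after the call. We have shown that $\mathbb EW'\le\frac12\mathbb EW+4kd$. Initially $W=n2^{-\Lambda}\le kd$. By induction, $\mathbb E|Q|\le\mathbb EW\le8kd$ at every call. ∎

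### 3.2 The Second Phase: Separating Two Classes

Fix $Y\subseteq X$ and $i\ne j$. A *separator* is a partition $(Y_+,Y_-)$ of $Y$ with $Y\cap C_i\subseteq Y_+$ and $Y\cap C_j\subseteq Y_-$. Suppose each $y\in Y$ has a known feature vector $z(y)\in\mathbb R^d\setminus\{0\}$. Let $V^*$ be the set of $w\in\mathbb B$ for which $\langle w,z(y)\rangle$ is positive on $Y\cap C_i$ and negative on $Y\cap C_j$. Define
$$H=\log\frac{\operatorname{vol}\mathbb B}{\operatorname{vol}V^*}.$$
The next routine asks for a label when some point is uncertain enough, and otherwise tests the majority vote.

> **Algorithm 2: Separate$(Y,i,j,\lambda)$**
>
> Set $V=\mathbb B$ and $U=Y$. Repeat:
>
> 1. For each $y\in U$, compute an estimate $\hat p(y)$ of the fraction of $V$ on which $\langle w,z(y)\rangle>0$.
> 2. If some $y\in U$ has $\frac1\lambda<\hat p(y)<1-\frac1\lambda$, query LABEL$(y)$.
> 3. Otherwise let $U_+=\{y\in U:\hat p(y)\ge\frac12\}$ and $U_-=U\setminus U_+$. Query SEED$(U_+,j)$ and SEED$(U_-,i)$. If both give NIL, return $(U_+,U_-)$ with the points of $Y\setminus U$ added according to their labels. If not, let $y$ be a returned point.
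> 4. Remove $y$ from $U$. Intersect $V$ with the halfspace of those $w$ that classify $y$ correctly.

**Lemma 10.** *Let $\lambda\ge2$, and assume $Y\subseteq C_i\cup C_j$ if $\lambda>2$. Then* Separate *can be implemented in time $\operatorname{poly}(n+m+\lambda)$ so that:*

1. *it always returns a separator, after at most $n$ LABEL and $2n+2$ SEED queries;*
2. *with probability at least $1-\frac1n$ it makes at most $2\lambda H$ LABEL and $2+5H/\log\lambda$ SEED queries;*
3. *if $\lambda=2$, it makes no LABEL query.*

*Proof.* Every iteration but the last removes a point from $U$, and the two final NIL answers certify the output. This proves claim 1. Claim 3 holds because the interval in step 2 is empty for $\lambda=2$.

In step 1, take $\hat p$ to be the empirical frequency over $O(\lambda^2\log n)$ independent samples from $V$, drawn with $H_0=n\lambda$ and $\varepsilon=\frac1{4\lambda}$. This gives the running time.

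If $H>n\lambda$, claim 2 follows from claim 1. Otherwise the sampling guarantee applies throughout, because $V\supseteq V^*$. By Hoeffding's inequality and a union bound, with probability at least $1-\frac1n$ every estimate has error at most $\frac1{2\lambda}$. In that case each LABEL query multiplies $\operatorname{vol}V$ by at most $1-\frac1{2\lambda}$. Each point obtained in step 3 multiplies it by at most $\frac3{2\lambda}\le\lambda^{-2/5}$. The volume never falls below $2^{-H}\operatorname{vol}\mathbb B$. So there are at most $2\lambda H$ iterations of the first kind and $\frac52H/\log\lambda$ of the second. ∎

Fitting a ball inside $V^*$ would leave a term $d\log d$ in $H$. For two classes we use the following sharper estimate, proved in Appendix A.

**Lemma 11.** *Let $\nu\ge\max\{4,\ln(2+\frac nd)\}$. Suppose that $\|z(y)\|_2\le1$ for all $y\in Y$, and that some $w^*$ with $\|w^*\|_2^2\le\nu d$ satisfies $\langle w^*,z(y)\rangle=f_{ij}(y)$ on $Y$. Then $H\le d\log(51\nu/\gamma)$.*

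### 3.3 Wrap-Up

We begin with $k=2$. If $\lambda\ge n$ we can afford to LABEL every point, so assume $\lambda<n$.

> **Algorithm 3: TwoClasses$(X,\lambda)$**
>
> Call Cover(Ell) $\Lambda+1$ times. Let $X_i$ be the set of points owned by $i$, and $S_i$ the set of all sampled points of $C_i$. For $(i,j)=(1,2)$ and $(2,1)$:
>
> 1. Let $M$ be the matrix with columns $S_i$ and $M^+$ its pseudoinverse. Set $z(y)=M^+y$ for $y\in X_i$.
> 2. Set $\nu=\max\{4,\ |S_i|/d,\ \ln(2+\frac nd)\}$ and $\mu=\max\{\nu,\lambda\}$.
> 3. Run Separate$(X_i,i,j,\sqrt\mu)$, aborting if it attempts more than $d\mu$ LABEL queries.
> 4. If it was aborted, run Separate$(X_i,i,j,\lambda)$.
> 5. Give labels $i$ and $j$ to the two sides of the separator.

*Proof of Theorems 1 and 2.* Owners are never removed, and by Lemma 9 no point is missed by all $\Lambda+1$ calls. So $(X_1,X_2)$ is a partition of $X$. Correctness and running time now follow from Lemma 10. By Lemma 9 the calls to Cover make $O(d\Lambda)$ LABEL queries in expectation. In particular, $\mathbb E\nu=O(\Lambda)$.

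Condition on the outcome of these calls, and fix $(i,j)$. Since Ell is monotone, $X_i\subseteq\operatorname{Ell}(S_i)$. Hence $Mz(y)=y$ and $0<\|z(y)\|_2\le1$ for $y\in X_i$. The vector $w^*=(f_{ij}(s))_{s\in S_i}$ satisfies $\langle w^*,z(y)\rangle=f_{ij}(y)$, and $\|w^*\|_2^2\le|S_i|\le\nu d$ by (1). All these vectors lie in the row space of $M$, which we embed isometrically in $\mathbb R^d$. Writing $\Gamma=\log\frac1\gamma\ge1$, Lemma 11 gives
$$H\le d\,\big(\Gamma+\log(51\nu)\big).$$

Each run of Separate violates the bounds in Lemma 10(2) with probability at most $1/n$, and steps 3 and 4 never cost more than $O(n)$ queries. Violations therefore add $O(1)$ to the expectations, and we may assume the bounds hold.

Step 3 makes at most $d(\nu+\lambda)$ LABEL queries. Its number of SEED queries is at most
$$2+\frac{10H}{\log\mu}=O\Big(d+\frac{d\,\Gamma}{\log\lambda}\Big).$$
If it is aborted, then $d\mu<2\sqrt\mu\,H$, so $\frac12\sqrt\nu<\Gamma+\log(51\nu)$. Since $\log(51\nu)\le\frac14\sqrt\nu+O(1)$, this forces $\sqrt\nu=O(\Gamma)$ and hence $H=O(d\,\Gamma)$. Step 4 then makes $O(\lambda d\,\Gamma)$ LABEL queries and $O(1+d\,\Gamma/\log\lambda)$ SEED queries.

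Taking expectations proves Theorem 2. For $\lambda=2$, step 4 makes no LABEL query, which proves Theorem 1. ∎

We turn to general $k$. On the points owned by $i$ the function $f_{ij}$ is bounded, so separating $i$ from $j$ there is cheap. Doing so deletes either $i$ or $j$ from the list of each such point. A point may lose its owner up to $k-1$ times, however, and we cannot afford to compare all pairs after each loss. We therefore compare $i$ with $j$ at a frequency inversely proportional to $|i-j|$.

Let $p_{ij}$ be the least power of two that is at least $|i-j|$, so that $p_{ij}<2|i-j|$. Put
$$A=\lceil2k(2+\ln k)\rceil,\qquad T=3A+1,\qquad\beta=\lceil\Lambda/A\rceil.$$

> **Algorithm 4: Tournament$(X,k)$**
>
> For each round $\tau=1,\dots,T$:
>
> 1. Call Cover(Box) $\beta$ times.
> 2. For each ordered pair $i\ne j$ such that $p_{ij}$ divides $\tau$, play the *match* $(i,j)$:
>    - Let $Y$ be the set of points currently owned by $i$. Let $z(y)$ be the coefficient vector of $y$ in the spanner of $Y$, padded with zeros.
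>    - Compute $(Y_+,Y_-)=$ Separate$(Y,i,j,2)$.
>    - For $x\in Y_+$, delete $j$ from $K(x)$. For $x\in Y_-$, delete $i$ from $K(x)$ and make $x$ free.
>
> Label each $x$ by the element of $K(x)$.

By the definition of a separator, $h(x)$ is never deleted from $K(x)$. The next lemma shows that every other label is.

**Lemma 12.** *After round $T$, every list has exactly one element.*

*Proof.* Suppose $|K(x)|\ge2$ at the end. Say that $i$ *holds* a round if it owns $x$ just after step 1 of that round, and let $a_i$ be the number of rounds that $i$ holds. An owner is lost only by being deleted from $K(x)$, so these rounds are consecutive.

If $a_i>p_{ij}$, then $i$ owns $x$ during all matches of the first $p_{ij}$ rounds it holds. One of these matches is $(i,j)$. Since $i$ survives it, $j\notin K(x)$ afterwards. This has two consequences.

First, $a_i\le2k$ for all $i$, since otherwise $K(x)$ would shrink to $\{i\}$. Second, if $j$ holds a round later than those of $i$, then $a_i\le p_{ij}$. Thus
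$$\min\{a_i,a_j\}\le2|i-j|\qquad\text{for all }i\ne j.$$

Among any $s\ge2$ elements of $[k]$, two differ by at most $k/(s-1)$. So the $s$-th largest of the $a_i$ is at most $2k/(s-1)$, and
$$\sum_ia_i\le2k+2k\sum_{s=2}^k\frac1{s-1}\le A.$$
At least $2A+1$ rounds are therefore held by no class, and in such a round all $\beta$ calls miss $x$. The calls that miss $x$ outnumber the others by at least $\beta(A+1)>\Lambda$. This contradicts Lemma 9. ∎

*Proof of Theorem 3.* Lemma 12 gives correctness, and the running time is polynomial because $k\le n$.

Consider a match $(i,j)$. By (1) and Lemma 8, $|f_{ij}|\le2d^2$ on $Y$. Let $w^*$ list the values of $f_{ij}$ on the spanner of $Y$, padded with zeros. Then
$$\langle w^*,z(y)\rangle=f_{ij}(y),\qquad\|w^*\|_2\le2d^{5/2},\qquad\|z(y)\|_2\le2\sqrt d.$$
By (1), every $w$ at distance less than $\gamma/(8\sqrt d)$ from $w^*$ classifies $Y\cap(C_i\cup C_j)$ correctly, and every such $w$ lies in $3d^{5/2}\mathbb B$. Scaling down gives $H\le d\log(24d^3/\gamma)$. By Lemma 10 the match makes no LABEL query and $O(m\log\frac m\gamma)$ SEED queries in expectation. The number of matches is at most
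$$\sum_{i\ne j}\frac T{|i-j|}=O(k^2\log^2k).$$

It remains to count the queries of the $\beta T$ calls to Cover. If $\Lambda\ge A$, then $\beta T=O(\Lambda)$, and Lemma 9 gives $O(km\Lambda)$ LABEL queries in expectation. If $\Lambda<A$, then $\beta=1$, and we label each sample $Q$ by SEED queries instead. For each class, we ask for one of its points in the unlabeled part of $Q$ until the answer is NIL. This takes $|Q|+k$ queries per call, hence $O(kdT)=O(k^2m\log k)$ SEED queries in expectation overall. ∎

## 4 Lower Bounds

This section proves Theorem 4. In both parts we fix $X$, draw the target at random, and specify the oracle. Let $\kappa=\lfloor k/2\rfloor$. If $k$ is odd, class $k$ is empty.

### 4.1 The Dependence on $n$

**Set-up.** Let $r=\lfloor\frac{m-1}2\rfloor$, $J=\kappa r$ and $\ell=\lfloor n/J\rfloor$. Since $4\le J\le km/4$ and $n\ge km$, we have $\ell\ge2+\frac n{km}$. With $e_1,\dots,e_m$ the standard basis, $X$ consists of the points
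$$s\,e_m+2^ve_{2b-1}+2^{-v}e_{2b},\qquad(s,b,v)\in[\kappa]\times[r]\times[\ell].$$
Draw thresholds $\omega_{s,b}\in[\ell]$ independently and uniformly. The point $(s,b,v)$ has class $2s-1$ if $v\le\omega_{s,b}$, and class $2s$ otherwise. The functions
$$g_{2s-1,2s}(x)=\sum_b2^{-\omega_{s,b}}x_{2b-1}-1,\qquad g_{2s,2s-1}(x)=\sum_b2^{\omega_{s,b}+1}x_{2b}-1$$
lie in $[-1,0]$ on the first class of their pair and are at least $1$ on the second. For classes with different values of $s$, use $\pm(x_m-s)$. By Lemma 6, all $\ell^J$ targets have margin $\gamma$.

**Query bound.** To answer SEED$(U,2s-1)$, the oracle takes for each $b$ the point $(s,b,v)\in U$ with least $v$, if there is one. It returns the first of these that lies in $C_{2s-1}$, or NIL if none does. For class $2s$ it uses the largest $v$. These answers are valid. Each SEED query has at most $r+1\le m$ possible answers, and each LABEL query at most two.

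Fix the algorithm's coins, and encode the answers with one bit per LABEL query and $\lceil\log m\rceil$ bits per SEED query. The encodings of complete runs form a prefix-free set, and each determines the output. So at most $\ell^J/4$ targets are learned with an encoding of length at most $J\log\ell-2$. As the success probability is at least $\frac12$, the encoding is longer than this with probability at least $\frac14$. Hence
$$N_L+\lceil\log m\rceil N_S\ge\tfrac14(J\log\ell-2)\ge\tfrac18J\log\ell,$$
which proves part (a). ∎

### 4.2 The Number of Seed Queries

**Set-up.** Fix integers $B\ge2$ and $D\ge1$, and let $\Sigma=\{0,\dots,B-1\}$. For $v,\omega\in\Sigma^D$, let $t(v,\omega)$ be the first position at which they differ, or $D+1$ if $v=\omega$. Halfplanes can compute the parity of $t(v,\omega)$ on a point set that bends alternately up and down at successive scales. The construction is in Appendix B.

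**Lemma 13.** *Let $\eta=\frac14(10B)^{-2D}$. There are distinct points $\pi(v)\in\mathbb R^2$ and affine functions $\varphi_\omega$ such that, for all $v,\omega\in\Sigma^D$,*
$$\eta\le(-1)^{t(v,\omega)}\varphi_\omega(\pi(v))\le1.$$

Assume $\gamma\le(10Bk)^{-4}$, and set
$$D=\Big\lfloor\frac{\log(1/\gamma)}{4\log(10B)}\Big\rfloor\ge1,\qquad r=\Big\lfloor\frac{m-4}3\Big\rfloor\ge2,\qquad J=\kappa^2r.$$
We use $J$ *gadgets*, indexed by $(i,j,b)\in[\kappa]\times[\kappa]\times[r]$. Each has one point $(i,j,b,v)$ for every $v\in\Sigma^D$. The first four coordinates of this point are $(i,i^2,j,j^2)$. The next $3r$ coordinates form $r$ triples, of which the $b$-th is $(1,\pi(v))$. All other coordinates are zero. The number of points is $JB^D\le k^2m\gamma^{-1/4}\le km/\sqrt\gamma$.

Each gadget gets an independent uniform string $\omega_{ijb}\in\Sigma^D$. The point $(i,j,b,v)$ has class $i$ if $t(v,\omega_{ijb})$ is odd, and class $\kappa+j$ otherwise. Different strings give different labelings. Indeed, if $\omega$ and $\omega'$ first differ at position $t$, then any $v$ with $t(v,\omega)=t+1$ has $t(v,\omega')=t$.

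**Margin.** For each $(i,j)$, our choice of coordinates provides an affine function $F$ on $\mathbb R^m$ whose value at the point $(i',j',b,v)$ is
$$\varphi_{\omega_{ijb}}(\pi(v))+2(i'-i)^2-2(j'-j)^2.$$
On $C_i$ we have $i'=i$. There $F\in[-1,-\eta]$ if $j'=j$, and $F\in[-1-2(\kappa-1)^2,-1]$ otherwise. Thus $F\in[-k^2/2,-\eta]$ on $C_i$. Symmetrically, $F\in[\eta,k^2/2]$ on $C_{\kappa+j}$.

Since $4\eta/k^2\ge\sqrt\gamma/k^2>\gamma$, the functions
$$g_{i,\kappa+j}=\frac{2(F+\eta)}{k^2},\qquad g_{\kappa+j,i}=\frac{2(\eta-F)}{k^2}$$
meet the conditions of Lemma 6. For the remaining pairs of classes, the first or the third coordinate is constant on each class and differs by at least $1$ between them. So every target has margin $\gamma$.

**The oracle.** We let the oracle discover the strings gradually. For each gadget it keeps a *revealed* prefix. Unless the prefix is complete, it also keeps a set of at least two *candidates* for the next symbol, initially $\Sigma$. A *probe* tests one candidate:

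- if the probe succeeds, the symbol is revealed;
- if it fails, the candidate is discarded, and the symbol is revealed if only one candidate remains.

After a symbol is revealed, the candidate set is reset to $\Sigma$. Given the algorithm's coins and the probes so far, the unrevealed symbols are independent. The next symbol of each gadget is uniform on its candidates, and later symbols are uniform on $\Sigma$.

Call a point with string $v$ *open* if its gadget's revealed prefix has length $p<D$, the string $v$ extends this prefix, and $v_{p+1}$ is a candidate. If a point is not open, the probes determine its class. To *settle* a point, the oracle repeatedly probes the next symbol of $v$ while the point is open.

Each probe fails with probability at least $\frac12$, and a failure ends the process. So settling takes at most two probes in expectation. Moreover, an open point has $t(v,\omega)=p+1$ with probability at least $\frac12$, and $t(v,\omega)=p+2$ with probability at least $\frac1B\cdot\frac12$. Each of its two possible classes therefore has conditional probability at least $\frac1{2B}$.

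The oracle answers LABEL$(x)$ by settling $x$. For SEED$(U,l)$, it scans in a fixed order those points of $U$ whose gadget has $l$ as one of its two classes. It settles each in turn and returns the first of class $l$, or NIL if there is none. In expectation the scan meets at most $2B$ open points, and so makes at most $4B$ probes. The total number $P$ of probes thus satisfies
$$\mathbb EP\le2N_L+4BN_S.\tag{2}$$

**Query bound.** Let $Z$ be the number of symbols revealed when the algorithm stops. The output is determined by the coins and the probes. If $Z\le JD-2$, at least four targets remain and they are equally likely. Success with probability $\frac12$ therefore requires $\Pr(Z\ge JD-1)\ge\frac13$. As $J\ge2$, this gives $\mathbb EZ\ge JD/6$.

A probe made when there are $a$ candidates reveals a symbol with probability at most $2/a$. So probes with $a>B/2$ reveal at most $\frac4B\mathbb EP$ symbols in expectation. Every other revealed symbol has received at least $B/2$ probes, so there are at most $2P/B$ of them. Hence $\mathbb EZ\le\frac6B\mathbb EP$. Together with (2), this yields
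$$N_S+\frac{N_L}{2B}\ge\frac{JD}{144}\ge c_1\frac{k^2m\log(1/\gamma)}{\log B}\tag{3}$$
for an absolute constant $c_1>0$.

Choose $B=\lceil c_2\lambda^2\rceil$, with the absolute constant $c_2\ge1$ large enough that $B/\log B\ge\lambda/c_1$. If $N_L\le\lambda k^2m\log\frac1\gamma$, then $N_L/(2B)$ is at most half of the right-hand side of (3). So $N_S$ is at least the other half, and $\log B=O(\log\lambda)$. Finally, since $\lambda k\ge4$, a large enough absolute constant $c'$ ensures that $\gamma\le(\lambda k)^{-c'}$ implies $\gamma\le(10Bk)^{-4}$. This proves part (b). ∎

## A Appendix for Sections 1 and 3

### A.1 Proof of Lemma 6

Suppose the functions $g_{ij}$ exist. For class $i$, use the seminorm $\|u\|=\max_{j\ne i}|g_{ij}(u)-g_{ij}(0)|$. In this seminorm $C_i$ has diameter at most $1$. The distance from $\operatorname{conv}C_i$ to $\operatorname{conv}C_j$ is at least $\min_{C_j}g_{ij}>\gamma$.

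Conversely, suppose $h$ has margin $\gamma$, and fix $i\ne j$. If $C_i$ or $C_j$ is empty, a constant function works. Otherwise let $\phi$ and $\delta>\gamma\phi$ be the diameter and the distance in Definition 5.

The open convex set $\{u:\|u\|<\delta\}$ contains $0$ and is disjoint from the convex set $\operatorname{conv}C_j-\operatorname{conv}C_i$. By separation and scaling, some linear $\psi$ is less than $\delta$ on the former and at least $\delta$ on the latter. The first property gives $|\psi(u)|\le\|u\|$ for all $u$, so $\psi$ varies by at most $\phi$ on $C_i$. The second gives $\min_{C_j}\psi-\max_{C_i}\psi\ge\delta$. Pick $\rho\in(\phi,\delta/\gamma)$ and set $g_{ij}=(\psi-\max_{C_i}\psi)/\rho$. ∎

### A.2 Proof of Lemma 8

Both sets contain $S$, and membership in either is decided by linear algebra.

For Ell, let $M$ have columns $S$, and let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the row space of $M$. Its diagonal entries are nonnegative and sum to at most $d$, so at most $2d$ of them exceed $\frac12$. Suppose $\Pi_{xx}\le\frac12$. From $M\Pi=M$ and $\Pi^2=\Pi=\Pi^\top$ we get
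$$x=\sum_{s\ne x}\frac{\Pi_{sx}}{1-\Pi_{xx}}\,s,\qquad\sum_{s\ne x}\Big(\frac{\Pi_{sx}}{1-\Pi_{xx}}\Big)^2=\frac{\Pi_{xx}}{1-\Pi_{xx}}\le1.$$
Thus $x\in\operatorname{Ell}(S\setminus\{x\})$.

For Box, let $S^*\subseteq S$ be a basis of $\operatorname{span}S$ that spans a parallelepiped of maximum volume. By Cramer's rule, any $x\in S\setminus S^*$ is a combination of the at most $d$ points of $S^*$ with coefficients in $[-1,1]$. Each of those points has coefficients in $[-2,2]$ in the spanner of $S\setminus\{x\}$. Thus $x\in\operatorname{Box}(S\setminus\{x\})$ for all but at most $d$ points $x\in S$.

Finally, a point of $\operatorname{Box}(S)$ is a combination of at most $d$ points of $S$ with coefficients of absolute value at most $2d$. This gives $|f|\le2d^2$. ∎

### A.3 Proof of Lemma 11

Let $\theta=\sqrt{2\ln(2+n/d)}\le\sqrt{2\nu}$, and define
$$G=\{u\in\mathbb R^d:\ \|u\|_\infty<\theta,\ \ |\langle u,z(y)\rangle|<\theta\text{ for all }y\in Y\}.$$
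This is an intersection of at most $n+d$ symmetric slabs, each of Gaussian measure at least $1-e^{-\theta^2/2}$. Put $a=1+n/d$. By Šidák's inequality, the Gaussian measure of $G$ is at least
$$\Big(1-\frac1{a+1}\Big)^{ad}=\Big(1+\frac1a\Big)^{-ad}\ge e^{-d}.$$
The Gaussian density is at most $(2\pi)^{-d/2}$, so $\operatorname{vol}G\ge(\sqrt{2\pi}/e)^d$.

By (1), every vector in $w^*+\frac\gamma{4\theta}G$ classifies $Y\cap(C_i\cup C_j)$ correctly. This set lies in the ball $2\sqrt{\nu d}\,\mathbb B$. Since $\operatorname{vol}\mathbb B\le(2\pi e/d)^{d/2}$, that ball has volume at most $(2\sqrt{2\pi e\nu})^d$. Correct classification is invariant under positive scaling, so
$$2^{-H}\ge\Big(\frac\gamma{4\theta}\cdot\frac{\sqrt{2\pi}}e\cdot\frac1{2\sqrt{2\pi e\nu}}\Big)^d\ge\Big(\frac\gamma{8\sqrt2\,e^{3/2}\,\nu}\Big)^d\ge\Big(\frac\gamma{51\nu}\Big)^d.\qquad∎$$

## B Appendix for Section 4

### B.1 Proof of Lemma 13

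Let $\varepsilon=1/(10B)$. For $v\in\Sigma^D$, write $a_s=v_s\varepsilon^s$ and $A_s=\sum_{l>s}a_l$, so that $0\le A_s\le\varepsilon^s/10$. Define $a'_s$ and $A'_s$ in the same way from $\omega$. Set
$$\pi(v)=\Big(A_0,\ \sum_{s=1}^D(-1)^s(a_s^2+2a_sA_s)\Big).$$
The first coordinate determines $v$, so these points are distinct. Define the affine function
$$\psi_\omega(\xi,\zeta)=\zeta-\pi(\omega)_2-2(\xi-A_0')\sum_{s=1}^D(-1)^sa_s'.$$
Then $\psi_\omega(\pi(\omega))=0$. In general $\psi_\omega(\pi(v))=\sum_s(-1)^sT_s$, where
$$T_s=a_s^2+2a_sA_s-(a_s')^2-2a_s'A_s'-2a_s'(A_0-A_0').$$

Let $v\ne\omega$, $t=t(v,\omega)$ and $\Delta=|a_t-a_t'|$. Then $\varepsilon^t\le\Delta\le\frac1{10}$ and $A_t,A_t'\le\Delta/10$. We bound the terms in three groups.

- For $s<t$ we have $a_s=a_s'$ and $A_s-A_s'=A_0-A_0'$, so $T_s=0$.
- For $s=t$, substituting $A_0-A_0'=a_t-a_t'+A_t-A_t'$ gives $T_t=\Delta^2+2(a_t-a_t')A_t$. Thus $|T_t-\Delta^2|\le0.2\,\Delta^2$.
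- For $s>t$, use $\sum_{s>t}(a_s^2+2a_sA_s)=A_t^2$, the same identity for $\omega$, and $|A_0-A_0'|\le1.1\,\Delta$. These give
$$\sum_{s>t}|T_s|\le A_t^2+(A_t')^2+2A_t'|A_0-A_0'|\le0.24\,\Delta^2.$$

Hence $(-1)^t\psi_\omega(\pi(v))$ lies in $[\frac12\Delta^2,\frac32\Delta^2]\subseteq[2\eta,\frac12]$. The function $\varphi_\omega=\psi_\omega+(-1)^{D+1}\eta$ therefore satisfies the lemma, both for $v\ne\omega$ and for $v=\omega$. ∎
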